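# Sharp Limits of Steiner's Composition Hypotheses in Teamwork Games: A Majorisation Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Steiner's theory of group productivity favours homogeneous teams for conjunctive tasks and diverse teams for disjunctive ones. López de Aberasturi Gómez, Sierra and Sabater-Mir observed both patterns in two-member teamwork games. We determine how far these observations extend, for pure equilibria of teamwork games with equal weights, utility $x^\alpha\sigma(G)$ and a log-concave evaluation $\sigma$.

For every disjunctive task, we construct a logistic evaluation under which every equilibrium of a homogeneous team outproduces every equilibrium of a diverse team with the same size and total expertise. This reversal is bounded. The best equilibrium of a team never outproduces that of a more diverse team by a factor above $\Lambda=2.3457\ldots$, the root of $\Lambda\ln\Lambda=2$, and no smaller constant covers all disjunctive tasks. We also find the optimal constant for each task, allowing an additive term of the order of one member's capacity. For conjunctive tasks, Steiner's ordering holds for the best equilibria of all teams and evaluations exactly when the substitution parameter is at most $1/2$.

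## 1. Introduction

Anyone who assembles a team must decide whether to spread the available expertise evenly or to concentrate it in a few members. Social psychology answers that this depends on the task. According to Steiner [2], similar members are preferable when the weakest contribution matters most, and dissimilar members when the strongest one does.

This advice concerns what a team could produce. What it does produce also depends on how much its members choose to work. López de Aberasturi Gómez, Sierra and Sabater-Mir [1] model that choice through *teamwork games*, in which each member trades leisure against a common evaluation of the team's outcome. They trained pairs of bandit agents, found close agreement with the Nash equilibria, and recovered Steiner's rankings in the outcomes.

The natural strengthening would be a theorem that these rankings hold at equilibrium for all teams and evaluations. A designer could then choose a composition from the task type alone. We show where such a theorem is impossible and identify the strongest guarantees that remain.

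### 1.1. Our contribution

We compare teams of equal size and total expertise. Throughout, weights are equal, equilibria are pure, and the utility is the one used in the experiments of [1]. The substitution parameter $\rho$ specifies the task.

- **The disjunctive ranking fails for every $\rho>1$.** We give an explicit $\Lambda_\rho>1$ and construct instances in which homogeneity wins by any factor below $\Lambda_\rho$, whichever equilibria are played. Up to an additive term of the order of one member's capacity, no larger factor is possible (Theorem 4.2).
- **The failure has a sharp universal limit.** Over all disjunctive tasks, team sizes and evaluations, the supremum of the ratio between the best equilibrium outcomes of a team and of a more diverse team is the root $\Lambda\approx2.35$ of $\Lambda\ln\Lambda=2$ (Theorem 4.3). This bound needs no additive term. It is approached as $\rho\downarrow1$, although at $\rho=1$ diversity never hurts.
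- **For best equilibria, the conjunctive ranking holds in general exactly when $\rho\le1/2$.** For $1/2<\rho\le1$, we bound sharply how much a diverse team can gain over a homogeneous one (Proposition 4.1).

Section 2 reviews earlier work and Section 3 recalls the model. Section 4 states the results, Section 5 develops the tools and the construction, and Section 6 concludes. The remaining proofs are in the appendices.

## 2. Preliminaries

### 2.1. Social psychological hypotheses on team composition

Steiner [2] calls a task *additive* when contributions are summed, *conjunctive* when the poorest one is decisive, and *disjunctive* when the best one is. If everyone works full time, spreading expertise unevenly leaves the outcome unchanged in the first case, lowers it in the second and raises it in the third.

The experiments in [1] suggest that voluntary effort preserves these rankings. In one disjunctive task, for instance, a pair with expertise $(0.3,0.7)$ produces 29% more than a pair with $(0.5,0.5)$. That paper proves no general comparison between compositions.

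### 2.2. Inequality and the public goods dilemma

Expertise plays the role that income plays in public good games. For additive contributions, Bergstrom, Blume and Varian [3] showed that equalising incomes among consumers with identical preferences never raises provision. Cornes [4] and Cornes and Hartley [5] studied other technologies, for which transfers among contributors are no longer neutral. We use the share-function method of [5], as well as its observation that best responses jump between idleness and substantial work when $\rho>1$.

Ray, Baland and Dagnelie [6] found that equal output shares in a joint project are unimprovable exactly when the elasticity of substitution is at most two. This is the threshold $\rho=1/2$, and Proposition 4.1 adapts their idea to the distribution of expertise. Bardhan, Ghatak and Karaivanov [7] studied inequality between contributors and non-contributors, and Jensen [8] studied the strategic benefits of diversity in teams.

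To our knowledge, no earlier work bounds the equilibrium loss caused by diversity when $\rho>1$. The difficulty is that payoffs are not concave, equilibria are not unique, and a change of composition changes who works.

## 3. Background: teamwork games

A *team* is a vector $\mathbf w=(w_1,\dots,w_n)$ of positive *capacities*. In the notation of [1], $w_i=p_i\Delta_t$, where $p_i\in(0,1]$ is expertise and $\Delta_t$ is the length of the turn. We write $w_{\max}$ for the largest capacity.

**Definition 3.1 (Evaluation function [1]).** An evaluation is a twice differentiable function $\sigma:[0,\infty)\to[0,\infty)$ with $\sigma'>0$ and $(\sigma')^2>\sigma\sigma''$.

Evaluations in [1] are also bounded. Our upper bounds do not need this, and all our examples use the logistic evaluation $\sigma(G)=d/(1+e^{-\gamma(G-b)})$.

**Definition 3.2 (Teamwork game [1]).** Fix $\alpha>0$ and $\rho\ne0$. Each member $i$ chooses an effort $a_i\in[0,1]$ and contributes $g_i=a_iw_i$. The outcome and the utilities are

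$$G=\Big(\sum_i g_i^\rho\Big)^{1/\rho},\qquad u_i=\big(\Delta_t(1-a_i)\big)^\alpha\sigma(G).\tag{1}$$

If $\rho<0$ and some $g_i=0$, we set $G=0$. The task is conjunctive if $\rho<1$, additive if $\rho=1$ and disjunctive if $\rho>1$. Member $i$ is *active* if $g_i>0$.

Every maximiser of $\Psi=\sigma(G)\prod_i(1-a_i)^\alpha$ is an equilibrium, by the usual potential argument [9]. The set of equilibria is compact, so there is a largest equilibrium outcome, which we denote by $G^+(\mathbf w)$.

Put $f=\alpha^{-1}\ln\sigma$ and $\kappa=\alpha\sigma/\sigma'$. Then $f'=1/\kappa$, the function $f$ is concave, and $\kappa$ is continuous and strictly increasing. For the logistic evaluation, $\kappa(G)=(\alpha/\gamma)(1+e^{\gamma(G-b)})$.

Consider an equilibrium with $G>0$, or any equilibrium if $\rho>0$. Each member can secure positive utility by choosing $a_i=1/2$, so each maximises $f(G)+\ln(1-g_i/w_i)$. An active member with *share* $s_i=(g_i/G)^\rho$ therefore satisfies the first-order condition

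$$w_i=g_i+\kappa(G)(G/g_i)^{\rho-1}=Gs_i^{1/\rho}+\kappa(G)s_i^{1/\rho-1}.\tag{2}$$

Let $\overline G(\mathbf w)$ be the *standalone value*, the outcome that the strongest member would choose when working alone. For $H\ge0$,

$$H\ge\overline G(\mathbf w)\iff w_{\max}\le H+\kappa(H).\tag{3}$$

**Definition 3.3 (Diversity).** Let $\mathbf v$ and $\mathbf w$ have the same size and total capacity. Team $\mathbf v$ is *at least as diverse* as $\mathbf w$, written $\mathbf v\succeq\mathbf w$, if for every $j$ its $j$ largest capacities sum to at least as much as those of $\mathbf w$.

This is the majorisation order. Every team is at least as diverse as the homogeneous team with its size and total. The Hardy–Littlewood–Pólya theorem [10] states that $\mathbf v\succeq\mathbf w$ implies $\sum_j\varphi(v_j)\ge\sum_i\varphi(w_i)$ for every convex $\varphi$ on $(0,\infty)$.

## 4. Team composition in equilibrium

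In every comparison, both teams face the same $\rho$, $\alpha$ and $\sigma$.

### 4.1. An example

A reversal already occurs for pairs. Take $\alpha=2$, $\gamma=2$, $\Delta_t=10$ and $\rho=3$, all of which are used in [1], and set the passing threshold to $b=12$.

The homogeneous pair with expertise $(0.8,0.8)$ has an equilibrium in which both members work and $G>8.07$. Every equilibrium of the pair $(0.87,0.73)$ has $G\le7.7$. Appendix E verifies both claims.

### 4.2. Additive and conjunctive tasks

**Proposition 4.1.** *Let $\mathbf v\succeq\mathbf w$.*

*(a) If $\rho\le1/2$, then $G^+(\mathbf w)\ge G^+(\mathbf v)$.*

*(b) If $\rho=1$, then $G^+(\mathbf w)\le G^+(\mathbf v)$.*

*(c) Let $1/2<\rho\le1$ and $\mathbf w=(c,\dots,c)$. Put $P=n^{1/\rho}c$ and $A=G^+(\mathbf w)/P$. Then*

$$\frac{G^+(\mathbf v)}{P}\le\sup_{0<\phi\le1}\big\{\phi^{1/\rho-1}-(1-A)\phi\big\}.\tag{4}$$

*For each $A_0\in[0,1)$, there is a sequence of instances with logistic evaluations along which $A\to A_0$ and the gap in (4) tends to zero.*

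The proof is in Appendix A. Part (b) is the result of [3] in the present setting.

In part (c), $A$ is the effort of each member of the homogeneous team. The right-hand side of (4) equals $A$ exactly when $A\ge2-1/\rho$. A homogeneous team that works this hard cannot be beaten, whereas at any lower effort it can be.

### 4.3. Disjunctive tasks

Fix $\rho>1$ and put $\theta=1-1/\rho\in(0,1)$. Let $a_0\in(0,1)$ be the unique solution of

$$\theta=1+\frac{(1-a_0)\ln(1-a_0)}{a_0}=\sum_{j\ge1}\frac{a_0^{\,j}}{j(j+1)}.\tag{5}$$

Define

$$\psi(r)=(1-a_0+a_0r)\,r^{-\theta},\qquad m=\max_{r\ge1}\frac{\psi(r)-1}{r}.\tag{6}$$

Since $\psi(1)=1$ and $\psi$ is unbounded but sublinear, the maximum is positive and is attained at some $r_*>1$. Let $\Lambda_\rho>1$ be the unique solution of

$$\Lambda_\rho^{\,\theta}=1+m/\Lambda_\rho.\tag{7}$$

**Theorem 4.2 (The optimal constant for each task).** *Let $\rho>1$.*

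*(a) If $\mathbf v\succeq\mathbf w$, then all equilibrium outcomes $G'$ of $\mathbf w$ and $G$ of $\mathbf v$ satisfy*

$$G'\le\Lambda_\rho\,G+(1+\Lambda_\rho)\,w_{\max}.$$

*(b) Let $R<\Lambda_\rho$ and $C,\alpha,\Delta_t>0$. There are a logistic evaluation, a homogeneous team $\mathbf w$ and a team $\mathbf v\succeq\mathbf w$ with two expertise levels such that*

$$G'>R\,G+C\,w_{\max}$$

*for all equilibrium outcomes $G'$ of $\mathbf w$ and $G$ of $\mathbf v$.*

Part (a) is proved in Appendix C and part (b) in Section 5.2. Because (b) covers all pure equilibria, no rule for selecting among them can restore Steiner's ranking.

| $\rho$ | 1.1 | 1.5 | 2 | 3 | 10 |
|---|---|---|---|---|---|
| $a_0$ | 0.17 | 0.53 | 0.72 | 0.85 | 0.97 |
| $\Lambda_\rho$ | 1.89 | 1.41 | 1.25 | 1.14 | 1.03 |

*Table 1: Rounded solutions of (5) and (7).*

The additive term makes part (a) uninformative for small teams. Our main result removes it.

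**Theorem 4.3 (The universal constant).** *Let $\Lambda=2.3457\ldots$ solve $\Lambda\ln\Lambda=2$. Let $\rho>1$ and $\mathbf v\succeq\mathbf w$. All equilibrium outcomes $G'$ of $\mathbf w$ and $G$ of $\mathbf v$ satisfy*

$$G'\le\Lambda\max\{G,\overline G(\mathbf v)\}.$$

*Moreover,*

$$G^+(\mathbf w)\le\Lambda\,G^+(\mathbf v).$$

*Neither inequality holds for all $\rho>1$ with a smaller constant, even if $\mathbf w$ is homogeneous and the evaluation is logistic.*

The proof is in Appendix D. In a disjunctive task, making a team more diverse thus preserves at least 42.6% of its best equilibrium outcome, and this can be essentially all that it preserves.

## 5. Entry thresholds in disjunctive tasks

When teammates are working on a disjunctive task, a small contribution costs leisure and has almost no effect. Members below a certain capacity therefore stay idle, and a diverse team can waste much of its expertise in this way. However, the threshold falls when the outcome falls, which draws idle members back in. Equation (7) balances these two effects.

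### 5.1. Loads and thresholds

Put

$$z=\frac{a_0}{1-a_0},\qquad L=-\ln(1-a_0)=(1-\theta)z,\qquad \delta=a_0-\theta.$$

The series in (5) gives $\theta\ge a_0/2$. The inequality $-\ln(1-a)\ge2a/(2-a)$ gives $\theta\le a_0/(2-a_0)$. Rearranging,

$$\frac{2\theta}{1+\theta}\le a_0\le2\theta,\qquad\delta\ge\frac{a_0(1-\theta)}2.\tag{8}$$

We have $\psi'(r)=r^{-\theta}[a_0(1-\theta)-\theta(1-a_0)/r]$. Hence $\psi$ first decreases and then increases, $\psi'(1)=\delta$, and

$$\psi'(r)\ge\delta r^{-\theta},\qquad\psi(r)\le1-a_0+a_0r^{1-\theta}\qquad(r\ge1).\tag{9}$$

A *scale* is a pair $(H,k)$ of positive numbers, representing a reference outcome and a reference value of $\kappa$. Its *size* and *unit* are

$$N=\frac H{kz},\qquad U=k(1+z)N^\theta.$$

The *load* of a contribution $g$ is $r=N(g/H)^\rho$. Substitution gives

$$g=a_0Ur^{1-\theta},\qquad g+k(H/g)^{\rho-1}=U\psi(r).\tag{10}$$

If the loads sum to $S$, then

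$$G=H(S/N)^{1-\theta},\qquad\frac{dG}{dS}=kL(N/S)^\theta.\tag{11}$$

Together with (2), these identities yield two facts.

- **(F1)** Where $G\ge H$ and $\kappa(G)\ge k$, we have $df(G)/dS\le L$, strictly if $G>H$. In an equilibrium with such an outcome, an active member with load $r$ has capacity at least $U\psi(r)$.
- **(F2)** Where $0<G\le H$ and $\kappa(G)\le k$, we have $df(G)/dS\ge L$. In an equilibrium with such an outcome, an active member with load $r$ has capacity at most $U\psi(r)$.

The next lemma, proved in Appendix B, identifies $U$ as the entry threshold.

**Lemma 5.1.** *Fix a scale, an equilibrium and $\mu\ge1$. Consider a member with capacity $tU$ and load $r$.*

*(a) If $r>0$ and withdrawing the contribution would lower $f(G)$ by at most $\mu Lr$, then $t\ge1/\mu$. If it would lower it by strictly less, then $t>1/\mu$.*

*(b) If $r<1$ and raising the load to $1$ would raise $f(G)$ by at least $L(1-r)/\mu$, then $t\le\mu$.*

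Majorisation turns bounds on individual members into a comparison between teams.

**Lemma 5.2.** *Let $T:[0,\infty)\to(0,\infty)$ be continuous, concave, strictly increasing and unbounded. Let $\mathbf v\succeq\mathbf w$, $U>0$ and $r_j,y_i\ge0$. Suppose that $v_j\le UT(r_j)$ for all $j$, and that $w_i\ge UT(y_i)$ whenever $y_i>0$. Then $\sum_iy_i\le\sum_jr_j$.*

*Proof.* Let $\varphi$ be the inverse of $T$, extended by zero below $T(0)$. It is convex and non-decreasing, so

$$\sum_iy_i\le\sum_i\varphi(w_i/U)\le\sum_j\varphi(v_j/U)\le\sum_jr_j.\qquad\square$$

We also use the triangle inequality repeatedly: changing one contribution by an amount $g$ changes the outcome by at most $g$.

### 5.2. The construction: proof of Theorem 4.2(b)

We may assume $R>1$. Since $R<\Lambda_\rho$, equation (7) lets us fix $\varepsilon>0$ with

$$(1+\varepsilon)R^\theta<1+m/R.$$

For a large integer $\ell$, put $N=\ell r_*$ and $n=\lceil RN\rceil$. We use two scales. The first is $(H,k)$, with $H=kzN$ and unit $U$. The second is $(H',k')=((1+\varepsilon)RH,(1+\varepsilon)k)$, with size $RN$ and unit $U'=(1+\varepsilon)R^\theta U$.

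Team $\mathbf v$ has $\ell$ experts of capacity $U\psi(r_*)=U(1+mr_*)$ and $n-\ell$ novices of capacity $U$. Team $\mathbf w$ has $n$ members of the average capacity

$$c=U(1+mN/n).$$

For large $\ell$ we have $c>U'$. Given $\ell$, choose $k$ small enough that all capacities are at most $\Delta_t$. Take the logistic evaluation with $\gamma=\alpha/k$ and with $b$ so large that $\kappa(H')\le k'$. Note that $\kappa>k$ everywhere.

*Every equilibrium of $\mathbf v$ has $G\le H+U$.* Suppose not, and use the first scale. If an active novice withdrew, the outcome would stay above $H$. By (F1) and Lemma 5.1(a), that novice's capacity would exceed $U$, which is false. So only experts are active. Their loads sum to more than $N=\ell r_*$, so one of them has load $r>r_*$. By (F1) and (9), that expert's capacity is at least $U\psi(r)>U\psi(r_*)$, a contradiction.

*Every equilibrium of $\mathbf w$ has $G'\ge H'-U'$.* Suppose not, and use the second scale. The loads sum to less than $RN\le n$, so some member has load below $1$. Raising it to $1$ means contributing $a_0U'$, which keeps the outcome below $H'$. By (F2) and Lemma 5.1(b), $c\le U'$, a contradiction.

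Hence $G'-RG\ge\varepsilon RH-U'-RU$. As $\ell\to\infty$, the ratios $c/U$ and $U'/U$ stay bounded, while $H/U=a_0N^{1-\theta}\to\infty$. None of these ratios depends on $k$. Thus $G'-RG>Cc$ for large $\ell$. $\square$

## 6. Conclusions, limitations, and future work

The composition findings of [1] extend to very different degrees. For best equilibria, the advantage of homogeneity is a theorem whenever $\rho\le1/2$, a range that includes every conjunctive task in the learning experiments of [1]. The advantage of diversity is not a theorem for any disjunctive task. What survives is an approximate guarantee, with optimal constants $\Lambda_\rho$ and $\Lambda$.

Our extremal instances use large teams and the lower tail of a logistic evaluation fitted to them. They are worst cases, and we make no claim about how often reversals occur. For a fixed $\rho$, we place the supremum of $G^+(\mathbf w)/G^+(\mathbf v)$ in $[\Lambda_\rho,\Lambda]$ without determining it. Mixed equilibria, unequal weights and the behaviour of learning agents on these instances remain to be studied.

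## Appendix A. Proof of Proposition 4.1

For $\rho<1$ and $G>0$, the function

$$h_G(s)=Gs^{1/\rho}+\kappa(G)s^{1/\rho-1}$$

is a monotone bijection of $(0,\infty)$. Let $s_G$ be its inverse. For $\rho=1$, put $s_G(c)=\max\{0,c-\kappa(G)\}/G$.

When $\rho\le1$, the logarithm of each utility is concave in the member's own contribution, so first-order conditions suffice. When $\rho<1$, all members are active in any equilibrium with $G>0$. This is automatic for $\rho<0$, and follows from the infinite marginal product at zero for $0<\rho<1$. Hence $G>0$ is an equilibrium outcome of $\mathbf w$ exactly when $\sum_is_G(w_i)=1$.

This sum is continuous in $G$. As $G\to\infty$, it tends to $0$ if $\rho>0$ and to $\infty$ if $\rho<0$. Therefore $G^+(\mathbf w)\ge G$ whenever

$$\sum_is_G(w_i)\ge1\ \text{ and }\rho>0,\qquad\text{or}\qquad\sum_is_G(w_i)\le1\ \text{ and }\rho<0.\tag{A.1}$$

**Parts (a) and (b).** For $0<\rho\le1/2$, $h_G$ is increasing and convex, so $s_G$ is concave. For $\rho<0$, $h_G$ is decreasing and convex, so $s_G$ is convex. In both cases majorisation gives (A.1) at $G=G^+(\mathbf v)$ if this is positive, and otherwise there is nothing to prove. For $\rho=1$, $s_G$ is convex, and the same argument applies with the teams exchanged.

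**Part (c).** A positive equilibrium of the homogeneous team has equal shares. So $G^+(\mathbf w)$ solves $G+n\kappa(G)=P$ if $n\kappa(0)<P$, and is zero otherwise. Either way, $n\kappa(AP)\ge(1-A)P$.

The right-hand side of (4) is at least $A$, so consider an equilibrium of $\mathbf v$ with $G>AP$. Put $\eta=1/\rho-1\in[0,1)$. Define $q$ by $\sum s_j^\eta=q^{1-\eta}$, where sums run over active members. Concavity gives $q\le n$. Hölder's inequality gives

$$1=\sum s_j\le\Big(\sum s_j^{1+\eta}\Big)^{1-\eta}\Big(\sum s_j^\eta\Big)^\eta,$$

so $\sum s_j^{1+\eta}\ge q^{-\eta}$. Summing (2) yields $nc\ge Gq^{-\eta}+\kappa(G)q^{1-\eta}$. With $\phi=q/n$,

$$G\le P\phi^\eta-\phi\,n\kappa(G)\le P\big(\phi^\eta-(1-A)\phi\big).$$

For sharpness, choose a rational $\phi$ that nearly attains the supremum at $A_0$, which is positive. Choose $n$ with $\phi n$ an integer, and $c\le\phi\Delta_t$. Take $\alpha/\gamma=(1-A_0)P/n$ and let $b\to\infty$. Then $\kappa\to\alpha/\gamma$ uniformly on bounded sets, so $A\to A_0$.

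Give $\phi n$ members of $\mathbf v$ a common capacity $c'\to c/\phi$, and divide the remainder among the others. By (A.1), $G^+(\mathbf v)$ is at least the root of $G+\phi n\kappa(G)=(\phi n)^{1/\rho}c'$. This root tends to $P(\phi^\eta-(1-A_0)\phi)$. $\square$

## Appendix B. Proof of Lemma 5.1

We first show that

$$a_0r^{1-\theta}\ge1-e^{-Lr}\qquad(r\ge0).\tag{B.1}$$

The logarithm of $(1-e^{-Lr})/r^{1-\theta}$ has derivative $Lr/(e^{Lr}-1)-(1-\theta)$ with respect to $\ln r$. This derivative is decreasing, and it vanishes at $r=1$ because $e^L-1=z$. The ratio is therefore largest at $r=1$, where it equals $a_0$.

By (10), a member with capacity $tU$ maximises $f(G)+\ln(1-a_0r^{1-\theta}/t)$.

**(a)** Withdrawal is not profitable, so $-\ln(1-a_0r^{1-\theta}/t)\le\mu Lr$. Hence

$$\frac{a_0r^{1-\theta}}t\le1-e^{-\mu Lr}\le\mu(1-e^{-Lr})\le\mu a_0r^{1-\theta}.$$

The first inequality is strict under the strict hypothesis.

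**(b)** Suppose $t>\mu$. Then load $1$ is feasible. Since $t-x\ge t(1-x)$, the additional cost of reaching it is

$$\int_{a_0r^{1-\theta}}^{a_0}\frac{dx}{t-x}\le\frac{L+\ln(1-a_0r^{1-\theta})}t\le\frac{L(1-r)}t,$$

where the last step uses (B.1). This is less than the gain, contradicting equilibrium. $\square$

## Appendix C. Proof of Theorem 4.2(a)

Write $\lambda=\Lambda_\rho$. Define $T(r)=1+mr$ for $0\le r\le r_*$, and $T(r)=\psi(r)$ for $r\ge r_*$.

The sign of $\psi''(r)$ is that of $(1+\theta)(1-a_0)-a_0(1-\theta)r$, so $\psi$ is first convex and then concave. The point $r_*$ is an interior maximiser of $\psi(r)-1-mr$ on $[1,\infty)$. Thus $\psi'(r_*)=m$ and $\psi''(r_*)\le0$. It follows that $T$ meets the conditions of Lemma 5.2. Also $T\ge1$ everywhere, and $T\ge\psi$ on $[1,\infty)$.

**Lemma C.1.** *For $x\ge1$, we have $T(x/\lambda)\le\lambda^\theta\psi(x)$.*

*Proof.* We first show that

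$$m/\lambda\le\delta\lambda^\theta.\tag{C.1}$$

Otherwise (7) gives $\lambda^\theta>1/(1-\delta)>e^\delta$. By (8), $\delta\ge\theta(1-\theta)/(1+\theta)$, and so

$$m>\delta\lambda^{1+\theta}>\delta e^{\delta(1+\theta)/\theta}\ge\tfrac12a_0(1-\theta)e^{1-\theta}.$$

On the other hand, (9) and $\ln\theta\le\theta-1$ give

$$m\le a_0\max_{r\ge1}\frac{r^{1-\theta}-1}r=a_0(1-\theta)\theta^{\theta/(1-\theta)}\le a_0(1-\theta)e^{-\theta}.$$

These bounds contradict $e>2$, which proves (C.1).

For $x\ge\lambda r_*$, the lemma holds because $\psi$ increases on $[1,\infty)$. On $[1,\lambda r_*]$, consider

$$E(x)=\lambda^\theta\psi(x)-1-mx/\lambda.$$

By (7) and (C.1), $E(1)=0$ and $E'(1)\ge0$. So $E\ge0$ on the initial interval, possibly a single point, on which it is convex. On the remaining interval, $E$ is concave and non-negative at both ends. $\square$

Now suppose that $G'>\lambda G+(1+\lambda)w_{\max}$. Put

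$$H'=G'-w_{\max},\qquad H=H'/\lambda>G+w_{\max},\qquad k=\kappa(H).$$

Let $r_j$ be the loads of $\mathbf v$ on the scale $(H,k)$, which has size $N$ and unit $U$. Let $x_i$ be the loads of $\mathbf w$ on the scale $(H',k)$, which has size $\lambda N$ and unit $\lambda^\theta U$. Then

$$\sum_jr_j<N<\sum_ix_i/\lambda.\tag{C.2}$$

If an active member of $\mathbf w$ withdraws, the outcome stays at least $H'$. By (F1), Lemma 5.1(a) and Lemma C.1,

$$w_i\ge\lambda^\theta U\max\{1,\psi(x_i)\}\ge UT(x_i/\lambda).$$

For $x_i<1$, the last step uses $T(x_i/\lambda)\le T(1/\lambda)=\lambda^\theta$. In particular, $U\le w_{\max}$.

If $r_j\ge1$, then (F2) gives $v_j\le U\psi(r_j)$. If $r_j<1$, raising the load to $1$ means contributing $a_0U\le w_{\max}$, which keeps the outcome below $H$. Then (F2) and Lemma 5.1(b) give $v_j\le U$. In both cases $v_j\le UT(r_j)$. Lemma 5.2 now contradicts (C.2). $\square$

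## Appendix D. Proof of Theorem 4.3

### D.1. The bound for arbitrary equilibria

Suppose that $G'>\Lambda\max\{G,\overline G(\mathbf v)\}$, and put $H=G'/\Lambda$. Then $H>G$ and $H>\overline G(\mathbf v)$.

**Step 1: a common slope.** Let $g_i'$ be the contribution of an active member of $\mathbf w$. By (2),

$$g_i'+\kappa(g_i')\le w_i\le v_{\max},$$

so $g_i'\le\overline G(\mathbf v)<H$. Let $D_i\le g_i'$ be the fall in outcome if this member withdraws, and let $D=\max_iD_i$. Since $\Lambda>2$, we have $G'-D>H$. Define $k$ by

$$\frac1k=\frac{f(G')-f(G'-D)}D.$$

Chord slopes of a concave function are non-increasing in both endpoints. Therefore:

1. $\kappa(H)\le k\le\kappa(G')$;
2. $f(G')-f(G'-D_i)\le D_i/k$;
3. $f(y)-f(G)\ge(y-G)/k$ for $G\le y\le G'$.

Let $r_j$ be the loads of $\mathbf v$ on the scale $(H,k)$, with size $N$ and unit $U$. Let $x_i$ be the loads of $\mathbf w$ on the scale $(G',k)$, with size $\Lambda N$ and unit $\Lambda^\theta U$. Then

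$$\sum_jr_j<N=\sum_ix_i/\Lambda.\tag{D.1}$$

Also $x_i<\Lambda N\cdot\Lambda^{-\rho}<N$ for each $i$.

**Step 2: lower bounds on the capacities of $\mathbf w$.** For $0<s<1$,

$$1-(1-s)^{1-\theta}\le(1-\theta)\,s\,(1-s)^{-\theta/2}.$$

Indeed, after substituting $1-s=e^{-2y}$, this reads $\sinh((1-\theta)y)\le(1-\theta)\sinh y$.

Take $s=x_i/(\Lambda N)$. Since $D_i=G'(1-(1-s)^{1-\theta})$, we obtain $D_i/k\le Lx_i(1-s)^{-\theta/2}$. By (F1), property 2 and Lemma 5.1(a), every active member satisfies

$$\frac{w_i}U\ge\Lambda^\theta\psi(x_i)\qquad\text{and}\qquad\frac{w_i}U\ge\Lambda^\theta\Big(1-\frac{x_i}{\Lambda N}\Big)^{\theta/2}.\tag{D.2}$$

**Step 3: $N>1$.** By (3) and (10), $w_i\le v_{\max}\le H+k=U\psi(N)$. For an active member, (D.2) and $x_i<N$ then give

$$\psi(N)>\psi(x_i),\qquad\psi(N)>\big(\Lambda(\Lambda-1)\big)^{\theta/2}>1=\psi(1).$$

Since $\psi$ first decreases and then increases, $N$ cannot lie in $(x_i,1]$. Hence $N>1$. Put

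$$\varepsilon=1/N\in(0,1),\qquad\mu=(1+\varepsilon/2)^\theta.$$

**Step 4: upper bounds on the capacities of $\mathbf v$.** Define

$$T(r)=\mu-a_0+a_0\big(1+(1-\varepsilon)r\big)^{1-\theta}.$$

This function meets the conditions of Lemma 5.2. We claim that $v_j\le UT(r_j)$ for every $j$.

Suppose first that $r_j\ge1$. Since $r_j<N$, we have $1+(1-\varepsilon)r_j\ge r_j$. By (F2) and (9), $v_j\le U\psi(r_j)\le UT(r_j)$.

Suppose next that $r_j<1$, and let $S<N$ be the total load. Raising $r_j$ to $1$ leaves the total load below $2N$, and hence the outcome below $2H<G'$. By property 3, (11) and Jensen's inequality, $f$ rises by at least

$$\int_S^{S+1-r_j}L\Big(\frac Ny\Big)^\theta dy\ \ge\ L(1-r_j)\Big(\frac N{N+1/2}\Big)^\theta=\frac{L(1-r_j)}\mu.$$

Lemma 5.1(b) gives $v_j\le U\mu\le UT(r_j)$.

**Step 5: comparing the bounds.** We claim that $w_i\ge UT(x_i/\Lambda)$ for every active $i$. Using $a_0\le2\theta$, $2/\Lambda=\ln\Lambda$ and $\mu\ge1$,

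$$T(1/\Lambda)\le\mu+\theta(1-\varepsilon)\ln\Lambda\le\mu\,\Lambda^{\theta(1-\varepsilon)}.$$

The function $\varepsilon\mapsto-\ln(1-\varepsilon/\Lambda)$ is convex and vanishes at zero. Since $\Lambda>2.34$ and $\ln\Lambda>0.85$,

$$\ln\Big(1+\frac\varepsilon2\Big)-\frac12\ln\Big(1-\frac\varepsilon\Lambda\Big)\le\frac\varepsilon2\Big(1+\ln\frac\Lambda{\Lambda-1}\Big)<0.78\,\varepsilon<\varepsilon\ln\Lambda.$$

Combining the last two displays,

$$T(1/\Lambda)\le\Lambda^\theta(1-\varepsilon/\Lambda)^{\theta/2}.\tag{D.3}$$

For $x_i\le1$, the claim follows from (D.3), the monotonicity of $T$ and the second bound in (D.2).

For $x\ge1$, (8), (9) and $\Lambda>2$ give

$$\frac d{dx}T(x/\Lambda)\le a_0(1-\theta)\Lambda^{\theta-1}x^{-\theta}\le\Lambda^\theta\delta x^{-\theta}\le\Lambda^\theta\psi'(x).$$

By (D.3), $T(1/\Lambda)\le\Lambda^\theta\psi(1)$. Hence $T(x/\Lambda)\le\Lambda^\theta\psi(x)$ for all $x\ge1$. The first bound in (D.2) then proves the claim for $x_i\ge1$.

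Steps 4 and 5 allow us to apply Lemma 5.2 with $y_i=x_i/\Lambda$. This contradicts (D.1) and proves the first inequality of the theorem.

### D.2. The bound for best equilibria

The second inequality follows from the first and the next lemma.

**Lemma D.1.** *If $\rho>1$, then $G^+(\mathbf v)\ge\overline G(\mathbf v)$.*

*Proof.* Take a maximiser of $\Psi$, with outcome $G$, and let member 1 have the largest capacity. Swapping efforts so that member 1 has the largest effort does not lower $\Psi$, so we may assume $a_1=\max_ja_j$. If nobody else is active, then $G=\overline G(\mathbf v)$.

Otherwise, let $j\ne1$ be active. As a function of $g_i^\rho$, the cost $-\ln(1-a_i)$ has derivative proportional to $a_i^{1-\rho}/(1-a_i)$. It is therefore strictly concave where $0<a_i<\theta$. If $a_1<\theta$, a small transfer between $g_1^\rho$ and $g_j^\rho$, in one of the two directions, would lower the total cost and preserve $G$. This would increase $\Psi$, so $a_1\ge\theta$.

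By (2), $Gs_1/\kappa(G)=a_1/(1-a_1)\ge\theta/(1-\theta)$. Hence $s\mapsto Gs^{1-\theta}+\kappa(G)s^{-\theta}$ is non-decreasing on $[s_1,1]$. Comparing its values at the endpoints gives $v_1\le G+\kappa(G)$, and (3) completes the proof. $\square$

### D.3. Optimality of the constant

By (8) and (9), $m\le a_0\le2\theta$. Thus

$$\theta\ln\Lambda_\rho<\Lambda_\rho^\theta-1=m/\Lambda_\rho\le2\theta/\Lambda_\rho,$$

so $1<\Lambda_\rho<\Lambda$.

Let $\rho\downarrow1$. Then $\theta\to0$, and $a_0/\theta\to2$ by (5). For each fixed $r\ge1$,

$$\frac{\psi(r)-1}{\theta r}\longrightarrow\frac{2(r-1)-\ln r}r.$$

The right-hand side tends to $2$ as $r\to\infty$, so $m/\theta\to2$.

Write (7) as $(\Lambda_\rho^\theta-1)/\theta=(m/\theta)/\Lambda_\rho$. Every limit point $\lambda$ of $\Lambda_\rho$ then satisfies $\ln\lambda=2/\lambda$, so $\Lambda_\rho\to\Lambda$.

Given $R<\Lambda$, choose $\rho$ with $\Lambda_\rho>R$. Theorem 4.2(b) supplies an instance with $G^+(\mathbf w)>R\,G^+(\mathbf v)$. By Lemma D.1, this instance violates both inequalities when $\Lambda$ is replaced by $R$. $\square$

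## Appendix E. Verification of the example

Here $\rho=3$ and $\kappa(G)=1+e^{2(G-12)}$.

**Capacities $(8.7,7.3)$.** If the weaker member is idle, then (2) gives $G\le7.7$. If that member is active with share $s$, then (2) and the arithmetic–geometric mean inequality give

$$7.3\ge Gs^{1/3}+s^{-2/3}\ge3(G/2)^{2/3},$$

so $G<7.6$.

**Capacities $(8,8)$.** With equal shares, (2) becomes $G+2\kappa(G)=8\cdot2^{1/3}$. Its solution has $8.078<G<8.080$ and $\kappa(G)<1.0004$. Each member contributes $\hat g=2^{-1/3}G>6.4$.

Fix the teammate's contribution at $\hat g$. A member's marginal utility at $g\in(0,8)$ has the sign of

$$\ln(8-g)+2\ln(g/G)-\ln\kappa(G),\qquad G=(g^3+\hat g^3)^{1/3}.$$

This expression is concave in $\ln g$. It vanishes at $\hat g$, where its slope is below $1-\hat g/(8-\hat g)<0$. The best response is therefore $\hat g$ or $0$.

Switching to $0$ raises the logarithm of leisure by $\ln(8/(8-\hat g))\le\frac73\ln2<1.62$. It lowers $f$ by at least $8.078\,(1-2^{-1/3})/1.0004>1.66$. Hence $(\hat g,\hat g)$ is an equilibrium. $\square$

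## References

[1] A. López de Aberasturi Gómez, C. Sierra, J. Sabater-Mir, Grounded predictions of teamwork as a one-shot game: a multiagent multi-armed bandits approach, arXiv:2409.17214 (2024).

[2] I. D. Steiner, *Group Process and Productivity*, Academic Press, 1972.

[3] T. Bergstrom, L. Blume, H. Varian, On the private provision of public goods, *Journal of Public Economics* 29 (1986) 25–49.

[4] R. Cornes, Dyke maintenance and other stories: some neglected types of public goods, *Quarterly Journal of Economics* 108 (1993) 259–271.

[5] R. Cornes, R. Hartley, Weak links, good shots and other public good games: building on BBV, *Journal of Public Economics* 91 (2007) 1684–1707.

[6] D. Ray, J.-M. Baland, O. Dagnelie, Inequality and inefficiency in joint projects, *Economic Journal* 117 (2007) 922–935.

[7] P. Bardhan, M. Ghatak, A. Karaivanov, Wealth inequality and collective action, *Journal of Public Economics* 91 (2007) 1843–1874.

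[8] M. K. Jensen, On the strategic benefits of diversity, Discussion Paper 14/19, School of Economics, University of Surrey, 2019.

[9] D. Monderer, L. S. Shapley, Potential games, *Games and Economic Behavior* 14 (1996) 124–143.

[10] G. H. Hardy, J. E. Littlewood, G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.
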